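# Blind Pilot Decontamination: An Elementary Proof of the Eigenvalue Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Müller, Cottatellucci, and Vehkaperä analyzed blind pilot decontamination through a fixed-point equation for the asymptotic eigenvalue distribution of the received signal, which they derived by free probability. A short, self-contained proof of this equation is given. It covers all loads, coherence times, and limiting interference profiles. The entries need only be independent with finite variance, subject to Lindeberg's condition where they are not identically distributed. The proof rests on two scalar identities that treat users and noise alike, and on the monotonicity of one real function. For interferers that are uniformly weaker than the users of interest, the two conclusions drawn from the equation are also proved: the bulks of the limit distribution separate at small load, and subspace projection removes the interference as the load vanishes, both at fixed noise power.

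**Index Terms**—Massive MIMO, pilot contamination, random matrices, Stieltjes transform.

## I. Introduction

In [1], the reuse of pilots among cells was identified as the limiting impairment of massive MIMO with linear channel estimation. In [2], Müller, Cottatellucci, and Vehkaperä proposed to avoid it by projecting the received signal onto its dominant singular vectors before the channel is estimated.

The main mathematical result of [2] is a fixed-point equation for the asymptotic eigenvalue distribution of the received signal [2, Eq. (17)]. Its derivation starts from a formula for sums of products of square format, taken from [3], and passes to rectangular matrices by free compression [4, Theorem 14.10]. Approximations of the support then lead to the conclusion that, at small load, any power margin separates the signal from the interference.

Other routes to the equation are available. The limit law belongs to the infinitely divisible laws of rectangular free convolution, which Benaych-Georges classified and realized by unitarily invariant models, including sums of rank-one matrices [5]. For identically distributed entries, one can also apply the sample covariance theorem of [6] to the product of channel and data, add the noise by the theorem of [7], and merge the resulting equations. Such iterated conditioning is developed for product channels in [8]. Each of these routes rests on earlier limit theorems for random matrices.

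The proof given here uses no such theorem. It follows the leave-one-out method of Marchenko and Pastur [9], and is closest to Yaskov's short version [10], which needs only weak concentration of quadratic forms. Two observations let that method handle the whole model in one pass. First, a user and a column of noise are both rank-one terms, and the same two identities govern both. Second, on the negative real axis the result is a single monotone equation, so existence, uniqueness, and stability of its solution are immediate. We assume independent entries of finite variance and Lindeberg's condition for the interfering channels.

We also prove the two conclusions that [2] draws from the equation, assuming a power margin. For bulk separation we obtain an exact criterion, valid if the users of a cell are fewer than both the receive antennas and the symbols in a coherence block. Reading off a support from an inverse function is the method of [11], and describing the domain of that function by the sign of an imaginary part follows [12]. Related spectra of signals with large rank are studied in [13], [14]. For the subspace projection at vanishing load and fixed noise power, we give a direct perturbation argument. Closely related work includes the finite-rank theory of [15] and the analyses of subspace receivers in [16], [17]. We do not rederive the approximate support formulas of [2], which are not exact statements.

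Section II fixes the model, and Section III presents the two identities. Section IV states the results, Section V applies them to an example, and Section VI concludes. The proofs are completed in the appendices. The proof of the main theorem consists of Section III-B and Appendix A.

## II. System Model

Consider $R$ receive antennas, a coherence time of $C$ symbols, and $T$ transmit antennas in the cell of interest and in each of $L\ge1$ neighboring cells. As in [2], the received block is

$$\mathbf Y=\mathbf H\mathbf X+\mathbf H_{\rm I}\mathbf X_{\rm I}+\mathbf W\in\mathbb C^{R\times C}.\tag{1}$$

The five matrices on the right are independent. The entries of $\mathbf H\in\mathbb C^{R\times T}$, $\mathbf X\in\mathbb C^{T\times C}$, $\mathbf X_{\rm I}\in\mathbb C^{LT\times C}$, and $\mathbf W$ are iid with zero mean and variances $1$, $P$, $P$, and $W$, respectively, where $P>0$. Their standardized laws do not depend on $R$.

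The entries of $\mathbf H_{\rm I}\in\mathbb C^{R\times LT}$ are $\sqrt{I_k/P}\,\xi_{ik}$, with independent $\xi_{ik}$ of zero mean and unit variance. The empirical distribution of the deterministic powers $I_k\ge0$ converges weakly to a probability distribution ${\rm P}_I$, which need not have any finite moment. We assume Lindeberg's condition

$$\frac1{RT}\sum_{i,k}\mathsf E\,|\xi_{ik}|^2\,1\{|\xi_{ik}|>\varepsilon\sqrt R\}\to0\qquad\text{for all }\varepsilon>0.\tag{2}$$

It holds automatically if the $\xi_{ik}$ share one fixed law. Some such condition is implicit in [2]: if each $\xi_{ik}$ were nonzero only with probability $R^{-3}$, then $\mathbf H_{\rm I}$ would vanish with high probability, whatever the $I_k$.

Unless stated otherwise, $R\to\infty$ with

$$T/R\to\alpha\in(0,\infty),\qquad C/R=\kappa\in(0,\infty),\qquad W/R\to w\in[0,\infty).$$

A fixed noise power gives $w=0$. Allowing $w>0$ keeps the noise term of [2, Eq. (17)] visible in the limit.

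Let $K=(L+1)T$, and list the received powers as $p_1=\dots=p_T=P$ and $p_{T+k}=I_k$. Then $\frac1R\sum_k\delta_{p_k}\to\alpha\nu$ with $\nu=\delta_P+L\,{\rm P}_I$, and

$$\mathbf M=\frac{\mathbf Y}{\sqrt{RC}}=\sum_{k=1}^K\sqrt{p_k}\,\mathbf h_k\mathbf x_k^\dagger+\sum_{i=1}^C\mathbf n_i\mathbf e_i^\dagger.\tag{3}$$

Here the $\mathbf e_i$ are the coordinate vectors of $\mathbb C^C$. The vectors $\mathbf h_k$, $\mathbf x_k$, and $\mathbf n_i$ are independent and have independent zero-mean entries of variances $1/R$, $1/C$, and $W/(RC)$, respectively. The empirical eigenvalue distribution of $\mathbf M\mathbf M^\dagger$ is denoted by $\mu_R$.

## III. Proposed Approach

### A. General Idea

Fix $\eta>0$ and let

$$\mathbf Q=(\mathbf M\mathbf M^\dagger+\eta\mathbf I)^{-1},\qquad\tilde{\mathbf Q}=(\mathbf M^\dagger\mathbf M+\eta\mathbf I)^{-1},\qquad m_R=\frac1R\operatorname{tr}\mathbf M^\dagger\mathbf Q\mathbf M=\int\frac{\lambda\,{\rm d}\mu_R(\lambda)}{\lambda+\eta}.$$

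Then $0\le m_R\le\min\{1,\kappa\}$, and

$$\frac1R\operatorname{tr}\mathbf Q=\frac{1-m_R}\eta,\qquad\frac\eta C\operatorname{tr}\tilde{\mathbf Q}=1-\frac{m_R}\kappa.\tag{4}$$

Let $y_R$ be the product of the two quantities in (4).

By linearity of the trace, each term $\mathbf u\mathbf v^\dagger$ of (3) contributes a share

$$\ell=\mathbf v^\dagger\mathbf M^\dagger\mathbf Q\mathbf u$$

to $Rm_R$. We will see that a user of power $p$ contributes about $py_R/(1+py_R)$, and that the noise columns together contribute about $Wy_R$. Adding up the shares gives the fixed-point equation.

### B. Removing One Term

Write $\mathbf M=\mathbf M_0+\mathbf u\mathbf v^\dagger$, and let $\mathbf Q_0,\tilde{\mathbf Q}_0$ be the resolvents formed with $\mathbf M_0$. Define

$$a=\mathbf u^\dagger\mathbf Q_0\mathbf u,\qquad b=\eta\,\mathbf v^\dagger\tilde{\mathbf Q}_0\mathbf v,\qquad c=\mathbf v^\dagger\mathbf M_0^\dagger\mathbf Q_0\mathbf u,\qquad d=\eta\,\mathbf v^\dagger\tilde{\mathbf Q}\mathbf v.$$

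**Lemma 1.** *For any $\mathbf M_0$, $\mathbf u$, and $\mathbf v$,*

$$\ell=ad+c(1-\ell),\qquad d=b(1-\ell)-\bar c\,d.\tag{5}$$

*Proof:* Since $\mathbf M^\dagger\mathbf Q=\tilde{\mathbf Q}\mathbf M^\dagger$, we have

$$\begin{aligned}\mathbf M^\dagger\mathbf Q-\mathbf M_0^\dagger\mathbf Q_0&=\tilde{\mathbf Q}\,\big(\eta\,\mathbf v\mathbf u^\dagger-\mathbf M^\dagger\mathbf u\mathbf v^\dagger\mathbf M_0^\dagger\big)\,\mathbf Q_0,\\ \tilde{\mathbf Q}_0-\tilde{\mathbf Q}&=\tilde{\mathbf Q}\,\big(\mathbf M^\dagger\mathbf u\mathbf v^\dagger+\mathbf v\mathbf u^\dagger\mathbf M_0\big)\,\tilde{\mathbf Q}_0.\end{aligned}$$

Placing the first line between $\mathbf v^\dagger$ and $\mathbf u$ gives $\ell-c=da-\ell c$. Placing the second between $\eta\mathbf v^\dagger$ and $\mathbf v$ gives $b-d=\ell b+d\bar c$. ∎

## IV. Performance Analysis

### A. Asymptotic Eigenvalue Distribution

For $y=0$ and for $y\in\mathbb C\setminus(-\infty,0]$, define

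$$\varphi(y)=\alpha\int\frac{py}{1+py}\,{\rm d}\nu(p)+wy.$$

**Theorem 1.** *Under the assumptions of Section II, $\mu_R$ converges weakly, almost surely, to a deterministic probability distribution $\mu$. Let $G(s)=\int(\lambda-s)^{-1}{\rm d}\mu(\lambda)$ and $m(s)=1+sG(s)$. For all $s\in\mathbb C\setminus[0,\infty)$,*

$$m(s)=\varphi(y(s)),\qquad y(s)=-\frac{(1-m(s))(1-m(s)/\kappa)}s\notin(-\infty,0].\tag{6}$$

*No other probability distribution on $[0,\infty)$ satisfies (6).*

The proof is given in Appendix A. With $\Gamma=(sG+1-\kappa)G=-\kappa y$, equation (6) reads

$$sG+1=-\frac{\alpha P\,\Gamma}{\kappa-P\Gamma}-\int\frac{\alpha Lx\,\Gamma}{\kappa-x\Gamma}\,{\rm dP}_I(x)-\frac{w\Gamma}\kappa.$$

This is [2, Eq. (17)], which is written there for the unnormalized matrix. To see this, substitute $G(s)=RC\,G_{\mathbf Y\mathbf Y^\dagger}(RCs)$, $\alpha=T/R$, and $w=W/R$.

### B. Bulk Separation

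We say that $x>0$ *separates the bulks* if $x\notin\operatorname{supp}\mu$ and $\mu((x,\infty))=\alpha$. As in [2], this is a property of the limit distribution. It does not exclude $o(R)$ eigenvalues inside the gap. For complex $t\notin\operatorname{supp}\nu\cup\{0\}$, let

$$f(t)=\alpha\int\frac{p\,{\rm d}\nu(p)}{p-t}-\frac wt,\qquad\sigma(t)=t\,\big(1-f(t)\big)\Big(1-\frac{f(t)}\kappa\Big),$$

$$A(t)=\alpha\int\frac{p^2\,{\rm d}\nu(p)}{|p-t|^2},\qquad B(t)=\alpha\int\frac{p\,|t|\,{\rm d}\nu(p)}{|p-t|^2}+\frac w{|t|}.$$

**Theorem 2.** *Let $I=\sup\operatorname{supp}{\rm P}_I<P$ and $\alpha<\min\{1,\kappa\}$. The points that separate the bulks are exactly the values $\sigma(t)$ with $I<t<P$ and*

$$A(t)<1,\qquad B(t)^2<\big(1-A(t)\big)\big(\kappa-A(t)\big).\tag{7}$$

The proof is given in Appendix B. For fixed $t$, we have $A\to0$ and $B\to w/t$ as $\alpha\to0$. Hence, *if $I<P$ and $w<P\sqrt\kappa$, the bulks separate at all sufficiently small loads.* For $w=0$, this is the conclusion stated after [2, Eq. (30)].

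An explicit sufficient condition follows for $w=0$ and $0<I<P$. On $(I,P)$, both $A$ and $B$ are largest when ${\rm P}_I=\delta_I$. In that case, the choice $t=(L+1)PI/(P+LI)$ gives

$$A=B=\alpha\Big(1+\frac1L\Big)\Big(\frac{P+LI}{P-I}\Big)^2.$$

Thus, for every such interference profile, the bulks separate if

$$\alpha\Big(1+\frac1\kappa\Big)\Big(1+\frac1L\Big)<\Big(\frac{P-I}{P+LI}\Big)^2.\tag{8}$$

### C. Identifying the Signal Subspace

The receiver of [2] forms $\mathbf S^\dagger\mathbf Y$, where $\mathbf S\in\mathbb C^{R\times T}$ contains the $T$ dominant left singular vectors of $\mathbf Y$.

**Theorem 3.** *In the model (1), (2), let $W$ and $\kappa$ be fixed, let $I_k\le I$ for all $k$ with a fixed $I<P$, and let $R\to\infty$ with $T/R\to0$. Then, in probability,*

$$\frac{\|(\mathbf I-\mathbf S\mathbf S^\dagger)\mathbf H\|_{\rm F}^2}{RT}\to0,\qquad\frac{\|\mathbf S^\dagger\mathbf H_{\rm I}\|_{\rm F}^2}{RT}\to0.$$

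The proof is given in Appendix C. Since $\mathsf E\|\mathbf H\|_{\rm F}^2=RT$, the projection retains almost all of the desired channel energy, while the interfering channels become negligible in comparison. The number $T$ may be fixed or growing. By a diagonal argument, the theorem also covers the iterated limit in which first $R\to\infty$ and then $\alpha\to0$.

## V. Numerical Example

Take $\alpha=1/100$, $\kappa=10/3$, $L=2$, and ${\rm P}_I=\delta_I$. For these parameters, the two approximations of [2] place the separation threshold at $I/P=0.61$ and $I/P=0.78$ [2, Sec. V].

For $w=0$, condition (8) guarantees separation whenever $0<I/P\le0.67$. If $3/4\le I/P<1$, then $LI^2\ge P^2$, and every $t\in(I,P)$ has

$$A(t)\ge\frac{\alpha P^2}{(P-t)^2}+\frac{\alpha P^2}{(t-I)^2}\ge\frac{8\alpha P^2}{(P-I)^2}\ge1.28.$$

By Theorem 2, the bulks do not separate at any noise level. The approximation [2, Eq. (48)], which gives the value $0.78$, should therefore not be read as a sufficient condition.

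## VI. Summary and Conclusions

The eigenvalue law behind blind pilot decontamination follows from adding up the shares of the rank-one terms of the received signal. One pair of identities evaluates every share, and monotonicity turns the approximate equation into a limit theorem. Given a power margin and a load below $\min\{1,\kappa\}$, the same equation yields an exact criterion for bulk separation.

## Appendix A: Eigenvalue Distribution

We use two standard estimates. First, changing $\mathbf M$ by a matrix of rank $r$ changes $\mathbf M\mathbf M^\dagger$, and hence $\eta\mathbf Q$, by a matrix of rank at most $2r$. Since $\mathbf 0\preceq\eta\mathbf Q\preceq\mathbf I$ before and after the change, (4) shows that

$$m_R\text{ changes by at most }2r/R.\tag{9}$$

Second, let $\mathbf z\in\mathbb C^n$ have independent entries of zero mean and unit variance, and let $\mathbf F$ be deterministic with $\|\mathbf F\|\le1$. For every $\varepsilon>0$,

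$$\frac1n\mathsf E\big|\mathbf z^\dagger\mathbf F\mathbf z-\operatorname{tr}\mathbf F\big|\le\sqrt{\frac2n}+\varepsilon+\frac2n\sum_i\mathsf E\,|z_i|^2\,1\{|z_i|>\varepsilon\sqrt n\}.\tag{10}$$

Indeed, the off-diagonal part of the form has second moment at most $2\|\mathbf F\|_{\rm F}^2\le2n$. In the diagonal part, split $|z_i|^2$ according to whether $|z_i|\le\varepsilon\sqrt n$, and center both pieces. The small pieces contribute a variance of at most $\varepsilon^2n^2$, and the large pieces give the last term.

*1) The shares.* Assume for now that the $p_k$ are uniformly bounded. Remove from (3) either a user, $(\mathbf u,\mathbf v)=(\sqrt{p_k}\,\mathbf h_k,\mathbf x_k)$, or a noise column, $(\mathbf u,\mathbf v)=(\mathbf n_i,\mathbf e_i)$. Draw the index $k$ or $i$ uniformly and independently of everything else, and write $o(1)$ for terms that vanish in probability.

Given the index, $\mathbf u$, $\mathbf v$, and $\mathbf M_0$ are independent. Both $\mathbf M^\dagger\mathbf Q$ and $\mathbf M_0^\dagger\mathbf Q_0$ have norm at most $1/(2\sqrt\eta)$. Hence $\mathsf E|\ell|^2=O(1)$. As the entries of $\mathbf u$ are independent with zero mean and variance $O(1/R)$, we also have $\mathsf E|c|^2=O(1/R)$. The variables $a,b,d$ are nonnegative with bounded means. Thus (5) becomes

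$$\ell=ad+o(1),\qquad d=b(1-\ell)+o(1).\tag{11}$$

By (10) and (2), the forms $a$ and $b$ may be replaced by their normalized traces whenever their vector is random. By (9), these traces may be taken from (4).

For a user, this gives $ab=p_ky_R+o(1)$, while (11) gives $(1+ab)\ell=ab+o(1)$. Therefore

$$\ell=\frac{p_ky_R}{1+p_ky_R}+o(1).$$

For a noise column, the first relation in (11) already gives

$$\ell=\frac WC\cdot\frac{1-m_R}\eta\cdot\eta\tilde Q_{ii}+o(1),$$

and by (4) the main terms sum over $i$ to $Wy_R$.

In both formulas the error is bounded in $L^2$, so it also vanishes in $L^1$. Averaging over the index and adding the two groups of shares, we obtain

$$\mathsf E\,\Big|m_R-\frac1R\sum_{k=1}^K\frac{p_ky_R}{1+p_ky_R}-\frac WRy_R\Big|\to0.$$

The nondecreasing functions $y\mapsto\frac1R\sum_k\frac{p_ky}{1+p_ky}+\frac WRy$ converge pointwise to the continuous function $\varphi$. They therefore converge uniformly on $[0,1/\eta]$, which contains $y_R$. Hence

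$$\mathsf E\,|m_R-\varphi(y_R)|\to0.\tag{12}$$

*2) Monotonicity.* On $[0,\min\{1,\kappa\}]$, consider the continuous function

$$\Delta(m)=m-\varphi\Big(\frac{(1-m)(1-m/\kappa)}\eta\Big).$$

The argument of $\varphi$ decreases in $m$, so $\Delta$ increases with slope at least one. It is negative at the left endpoint and positive at the right endpoint. It therefore has a unique zero $m_\eta$, and $|m_R-m_\eta|\le|\Delta(m_R)|$. By (12), $m_R\to m_\eta$ in $L^1$.

*3) Almost sure convergence and unbounded powers.* McDiarmid's inequality [18] states the following. If a function of $n$ independent arguments changes by at most $\delta$ when one argument is replaced, then it deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(n\delta^2))$. By (9), it applies to $m_R$ with $n=K+C$ and $\delta=4/R$. The Borel–Cantelli lemma gives $m_R\to m_\eta$ almost surely.

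For unbounded powers, replace $p_k$ by $\min\{p_k,\tau\}$. By (9), this changes $m_R$ by at most $2\alpha\nu([\tau,\infty))$ in the upper limit. It changes $\varphi$ on $[0,\infty)$, and hence $m_\eta$, by at most $\alpha\nu([\tau,\infty))$. Letting $\tau\to\infty$ along the integers removes the restriction.

*4) The limit distribution.* Almost surely, $m_R\to m_\eta$ for all rational $\eta>0$. The sequence $\mu_R$ is then tight, because $\mu_R([\eta,\infty))\le2m_R$ and $m_\eta\le\varphi(1/\eta)\to0$ as $\eta\to\infty$. The Stieltjes transforms of its limit points agree at all negative rationals. So there is a single, deterministic limit $\mu$, and it satisfies (6) for $s<0$. Any other solution has $m(-\eta)\in[0,\min\{1,\kappa\}]$ for large $\eta$. Its transform then agrees with that of $\mu$ by Step 2, so it equals $\mu$.

Finally, the eigenvalue distribution of $\mathbf M^\dagger\mathbf M$ converges to $\tilde\mu=(\mu+(\kappa-1)\delta_0)/\kappa$, which is thus a probability distribution. For $s=-\rho^2$ with $\Re\rho>0$,

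$$y(s)=\int\frac{{\rm d}\mu(\lambda)}{\rho+\lambda/\rho}\int\frac{{\rm d}\tilde\mu(\lambda)}{\rho+\lambda/\rho}.$$

Both factors have positive real part, so $y(s)\notin(-\infty,0]$. Hence $\varphi(y(s))$ is analytic on $\mathbb C\setminus[0,\infty)$, and (6) holds there by the identity theorem. ∎

## Appendix B: Bulk Separation

With $\omega(s)=-1/y(s)$, equation (6) becomes

$$m(s)=f(\omega(s)),\qquad s=\sigma(\omega(s)).\tag{13}$$

For $t=|t|{\rm e}^{{\rm j}\theta}$, the definitions give $f(t)=A-B{\rm e}^{-{\rm j}\theta}$. Multiplying out $\sigma$ yields

$$\kappa\,\Im\sigma(t)=\big[(1-A)(\kappa-A)-B^2\big]\,\Im t.\tag{14}$$

In particular, at real $t>0$ outside $\operatorname{supp}\nu$, we have $f=A-B$, and the bracket equals $\kappa\sigma'(t)$.

Since $m_\eta>0$, we have $\mu\ne\delta_0$. So $m(s)=\int\lambda(\lambda-s)^{-1}{\rm d}\mu(\lambda)$ maps the upper half-plane $\mathbb C^+$ into itself. As $\Im f=B\sin\theta$, so does $\omega$. We will use the following consequence of Stieltjes inversion: a measure has no mass on an open interval across which its transform continues analytically with real values.

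*1) Counting eigenvalues.* Near infinity, $\sigma(t)=t+O(1)$ has an analytic inverse. It agrees with $\omega$ for large negative $s$, hence for all large $s\notin[0,\infty)$. Thus $m=f\circ\sigma^{-1}$ near infinity, and $\mu$ has bounded support.

For $s\in\mathbb C^+$, with principal logarithms,

$$\int\log\Big(1-\frac\lambda s\Big){\rm d}\mu=\alpha\int\log\Big(1-\frac p\omega\Big){\rm d}\nu-\frac w\omega-2m-\log(1-m)-\kappa\log\Big(1-\frac m\kappa\Big).\tag{15}$$

To verify this, note that both sides vanish at infinity. Their differentials are

$$-m\,\frac{{\rm d}s}s\qquad\text{and}\qquad-m\Big(\frac{{\rm d}\omega}\omega-\frac{{\rm d}m}{1-m}-\frac{{\rm d}m}{\kappa-m}\Big),$$

which agree by (13).

Let $s\to x>0$ with $x\notin\operatorname{supp}\mu$. The imaginary part of the left side of (15) tends to $\pi\mu((x,\infty))$. If $m(x)<\min\{1,\kappa\}$ and $0<\omega(x)\notin\operatorname{supp}\nu$, it follows that

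$$\mu((x,\infty))=\alpha\,\nu((\omega(x),\infty)).\tag{16}$$

*2) Sufficiency.* Let $t_0\in(I,P)$ satisfy (7), and put $x=\sigma(t_0)$. Condition (7) says that $\left[\begin{smallmatrix}1-A&-B\\-B&\kappa-A\end{smallmatrix}\right]$ is positive definite. As $B\ge0$, this is equivalent to

$$A+B\sin2\psi<\cos^2\psi+\kappa\sin^2\psi\qquad\text{for all }\psi\in[0,\pi/2].$$

The left side is a convex combination of $A$ and $A+B$. So (7) is preserved if neither of these increases.

On the parabola $t=(\sqrt{t_0}+{\rm j}\tau)^2$, $\tau\ge0$, we have

$$|t|=t_0+\tau^2,\qquad|p-t|^2=(p-t_0)^2+2\tau^2(p+t_0)+\tau^4.$$

Hence $1/|t|$, $1/|p-t|^2$, and $(p+|t|)/|p-t|^2$ are largest at $\tau=0$. The same is then true of $A$ and $A+B$, so (7) holds along the whole parabola.

Consequently, one component $\Omega$ of the open set $\{t\in\mathbb C^+:\text{(7) holds}\}$ contains both an upper half-disc about $t_0$ and all large $t\in\mathbb C^+$. By (14), $\sigma(\Omega)\subset\mathbb C^+$. The relation $\omega(\sigma(t))=t$ thus extends from large $t$ to all of $\Omega$.

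Since $\sigma'(t_0)>0$, the functions $\omega=\sigma^{-1}$ and $m=f\circ\sigma^{-1}$ continue analytically across $x$ with real values. Moreover, $m(x)=A(t_0)-B(t_0)<\min\{1,\kappa\}$, which implies $x>0$. Therefore $x\notin\operatorname{supp}\mu$, and (16) gives $\mu((x,\infty))=\alpha$.

*3) Necessity.* Let $x$ separate the bulks. Near $x$, the function $m$ is analytic, real on the real axis, and has $m'(x)>0$.

Suppose that $m(x)\ge\min\{1,\kappa\}$. After moving $x$ slightly to the right, we may assume that the inequality is strict and that $m(x)\notin\{1,\kappa\}$. Then $\omega(x)$ is real, finite, and nonzero. On the right side of (15), the integral has nonnegative imaginary part, and the last two terms contribute at least $\pi\min\{1,\kappa\}$ as $s\to x$. This contradicts $\alpha<\min\{1,\kappa\}$.

Hence $m(x)<\min\{1,\kappa\}$. So $\omega=s/((1-m)(1-m/\kappa))$ is analytic near $x$, with $t_0=\omega(x)>0$ and $\omega'(x)>0$. Then $f=m\circ\omega^{-1}$ continues across $t_0$ with real values, and $t_0\notin\operatorname{supp}\nu$. By (16), $\nu((t_0,\infty))=1$, which means $I<t_0<P$.

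By (13), $x=\sigma(t_0)$ and $\sigma'(t_0)>0$. The latter is the second inequality in (7). If $A(t_0)\ge1$, that inequality would force $A>\max\{1,\kappa\}$. But then $B=A-m(x)$ would exceed both $A-1$ and $A-\kappa$, contradicting it. ∎

## Appendix C: The Signal Subspace

All $o(\cdot)$ terms are meant in probability, and $\|\cdot\|_1$ is the sum of singular values. Write (3) as $\mathbf M=\mathbf\Phi\mathbf D\mathbf\Psi^\dagger+\mathbf N$. Here $\mathbf\Phi$ and $\mathbf\Psi$ have columns $\mathbf h_k$ and $\mathbf x_k$, $\mathbf D={\rm diag}(\sqrt{p_k})$, and $\mathbf N=\mathbf W/\sqrt{RC}$.

First, $\|\mathbf N\|=o(1)$. To see this, split $\mathbf W=\mathbf W'+\mathbf W''$, where $\mathbf W'$ has bounded iid zero-mean entries and $\mathsf E\|\mathbf W''\|_{\rm F}^2\le\varepsilon^2RC$. Expanding the trace gives $\mathsf E\|\mathbf W'\|^4\le\mathsf E\operatorname{tr}(\mathbf W'\mathbf W'^\dagger)^2=O(R^3)$, and $\varepsilon$ is arbitrary.

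Next, separating the diagonal from the off-diagonal entries and using (10),

$$\mathsf E\|\mathbf\Phi^\dagger\mathbf\Phi-\mathbf I\|_1\le\sum_k\mathsf E\big|\|\mathbf h_k\|^2-1\big|+K\sqrt{K/R}=o(T).$$

Let $\mathbf\Phi_0$ be a polar factor of $\mathbf\Phi$ with orthonormal columns. Since $(z-1)^2\le|z^2-1|$ for $z\ge0$, we obtain

$$\|\mathbf\Phi-\mathbf\Phi_0\|_{\rm F}^2=o(T).\tag{17}$$

The same holds for $\mathbf\Psi$ and its polar factor $\mathbf\Psi_0$. Put $\mathbf M_*=\mathbf\Phi_0\mathbf D\mathbf\Psi_0^\dagger$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}\mathbf U^\dagger(\mathbf M-\mathbf M_*)\mathbf V=o(T)$$

uniformly over all $\mathbf U,\mathbf V$ with $T$ orthonormal columns.

By Ky Fan's maximum principle [19], $\Re\operatorname{tr}\mathbf U^\dagger\mathbf M\mathbf V$ is maximized over such pairs by the dominant singular vectors $(\mathbf S,\mathbf V_0)$ of $\mathbf M$. Comparing with the first $T$ columns of $\mathbf\Phi_0$ and $\mathbf\Psi_0$ gives

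$$T\sqrt P-o(T)\le\Re\operatorname{tr}\mathbf S^\dagger\mathbf M_*\mathbf V_0\le\sqrt T\,\|\mathbf S^\dagger\mathbf\Phi_0\mathbf D\|_{\rm F}.$$

Let $\theta_k$ be the squared norm of the $k$th column of $\mathbf S^\dagger\mathbf\Phi_0$, and let $\Theta=\sum_{k\le T}\theta_k$. Since $\sum_k\theta_k\le T$,

$$PT-o(T)\le\sum_kp_k\theta_k\le PT-(P-I)(T-\Theta).$$

Thus $\sum_{k\le T}(1-\theta_k)=T-\Theta=o(T)$, and $\sum_{k>T}\theta_k\le T-\Theta=o(T)$. By (17), the same estimates hold for $\sum_{k\le T}\|(\mathbf I-\mathbf S\mathbf S^\dagger)\mathbf h_k\|^2$ and $\sum_{k>T}\|\mathbf S^\dagger\mathbf h_k\|^2$. The columns of $\mathbf H/\sqrt R$ and $\mathbf H_{\rm I}/\sqrt R$ are $\mathbf h_k$ and $\sqrt{I_k/P}\,\mathbf h_{T+k}$, respectively, which proves the theorem. ∎
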